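\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\divg}{\operatorname{div}}

\title{Certifying Invertibility of Neural Networks\\ via Continuous Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Linear Matrix Inequality (LMI) built from incremental quadratic constraints can certify upper and lower Lipschitz bounds for a neural network. For upper bounds, its conservatism can always be removed by passing to another network that computes almost the same map. In this paper, we ask whether this is also true for lower bounds, which certify stable invertibility. We show that, up to uniform approximation, the certified maps are exactly the endpoints of distance-increasing motions in the output space, enlarged by any number of directions of negative squared length. We then use this characterization to answer the question for maps of $\R^n$ to itself. First, the LMI loses nothing in the plane, because every smooth distance-increasing map of the plane can be approximated by endpoints of such motions. Second, the loss is unbounded for every $n\ge3$. For each $\mu\in(0,1)$ we construct a ReLU network, of size and condition number polynomial in $1/\mu$, that decreases no distance and cannot be approximated by networks with certified lower bound $\mu$, whatever their width, depth and activation functions.
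\end{abstract}

\section{Introduction}

Invertible neural networks serve as generative models and as learned changes of coordinates in estimation and control. In these uses the inverse has to be stable, so one needs a bound
\begin{equation}\label{eq:lower}
\|f(x)-f(x')\|\ge\mu\|x-x'\|
\end{equation}
with a useful value of $\mu$. This is an incremental quadratic constraint. Hashemi, Ruths and Fazlyab \cite{hrf} gave an LMI that certifies such constraints on a region, and listed invertibility next to Lipschitz continuity among the properties it can express. The LMI is only a sufficient condition. When it fails, the cause could lie in the particular weights, in which case a larger or differently trained network would pass the test. The cause could also lie in the map itself.

For Lipschitz continuity the cause always lies in the weights. By recent theorems of Goujon \cite{goujon} and of Murari, Furuya and Sch\"onlieb \cite{murari}, every $1$-Lipschitz map is a locally uniform limit of networks certified with constant $1$. One might hope to obtain \eqref{eq:lower} by applying this to $f^{-1}$. That produces a certified network for the inverse, but it produces no feed-forward network for $f$.

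In this paper, we determine which maps can be approximated by networks for which the LMI certifies \eqref{eq:lower}. A certificate turns out to encode a motion from a linear map to $f$ along which all squared distances increase, where distances are measured with an indefinite quadratic form. Conversely, every such motion yields certified networks (Theorem~\ref{thm:char}). For maps of $\R^n$ to itself, the outcome depends on the dimension. First, for $n\le2$, every $C^1$ or piecewise affine map that satisfies \eqref{eq:lower} is a limit of networks certified with the same $\mu$ (Theorem~\ref{thm:plane}). Second, for $n\ge3$, the best certifiable constant can be smaller than the true one by an arbitrarily large factor, in fact by a power of the condition number (Theorem~\ref{thm:space}). The proofs are in Appendix~\ref{app}.

\subsection{Related Work}

Describing nonlinearities by quadratic constraints is a classical technique in robust control \cite{megretski}. It was applied to global Lipschitz bounds of neural networks in \cite{lipsdp}, and to general incremental constraints on a region in \cite{hrf}. We study the LMI of \cite{hrf}, which has one multiplier per neuron.

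\medskip
\noindent\textbf{Expressivity of certified networks.}
The closest results are the universality theorems for upper bounds \cite{goujon,murari}. We use the theorem of \cite{goujon} as a tool, and we borrow from its proof the idea of cutting a motion into short steps. Lower bounds are usually enforced through the architecture, for example by residual blocks \cite{behrmann}, by composing strongly monotone and orthogonal layers \cite{bilipnet}, or by gradients of convex functions \cite{kinoshita}. Invertibility of a given ReLU network can be decided by mixed-integer programming \cite{cui}. Universality of invertible architectures for diffeomorphisms is known without control of the constants \cite{teshima}. Topological obstructions are known for architectures whose state has the dimension of the input, and they can be removed by adding dimensions \cite{zhang}. Our obstruction is metric, and it holds for hidden layers of every width.

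\medskip
\noindent\textbf{Continuous expansions.}
Distance-increasing motions are a standard tool in discrete geometry. Every expansion of a subset of $\R^n$ can be performed continuously in $\R^{2n}$ \cite{alexander,bezdek}, and some finite configurations need all $2n$ dimensions, already for $n=2$ \cite{cheng}. Expansive motions unfold planar polygons \cite{cdr} and curves \cite{pardon}, whereas convex bodies in space can interlock \cite{snoeyink}. These two phenomena suggested our two main results. To our knowledge, neither the planar theorem nor the unbounded loss for homeomorphisms of $\R^n$ was known, even for Euclidean motions.

\medskip
\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $B(x,r)$ for an open ball. For a map $h$ and two inputs $x,x'$, we write $\Delta x=x-x'$ and $\Delta h=h(x)-h(x')$. Piecewise affine maps are continuous and have finitely many pieces. The space $\R^{m,k}$ is $\R^m\times\R^k$ with the quadratic form
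\[
q(p)=p^\top Jp=\|y\|^2-\|u\|^2,\qquad p=(y,u),\qquad J=\mathrm{blkdiag}(I_m,-I_k).
\]
A continuous map $f\colon\R^n\to\R^n$ satisfying \eqref{eq:lower} with $\mu>0$ is injective and has closed image. By invariance of domain, it is a homeomorphism of $\R^n$.

\section{Problem Statement}

Consider a feed-forward network $F\colon\R^n\to\R^m$ whose neurons are numbered in order of evaluation,
\begin{equation}\label{eq:net}
z_i=A_i(x,w)+b_i,\qquad w_i=\varphi_i(z_i),\quad i=1,\dots,N,\qquad F(x)=W(x,w)+b .
\end{equation}
Here $A_i$ and $W$ are linear, and $A_i$ depends only on $x,w_1,\dots,w_{i-1}$. This form allows skip connections and includes the layered networks of \cite{hrf}.

\subsection{The LMI for Invertibility}

Let $\cC\subset\R^n$ be compact and let $\mu>0$. Suppose that the difference quotients of $\varphi_i$ lie in $[\alpha_i,\beta_i]$ on a closed interval containing $z_i(\cC)$. For $(\xi,\omega)\in\R^n\times\R^N$, put
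\[
\zeta_i=A_i(\xi,\omega),\qquad s_i(\xi,\omega)=2(\omega_i-\alpha_i\zeta_i)(\beta_i\zeta_i-\omega_i).
\]
For $Q_f=\mathrm{blkdiag}(-\mu^2I_n,I_m)$, the LMI of \cite{hrf} asks for multipliers $\lambda_i$ such that
\begin{equation}\label{eq:lmi}
\mu^2\|\xi\|^2+\sum_{i=1}^N\lambda_is_i(\xi,\omega)\le\|W(\xi,\omega)\|^2\qquad\forall(\xi,\omega),
\end{equation}
where $\lambda_i\ge0$ whenever $\alpha_i<\beta_i$. Substituting $(\xi,\omega)=(\Delta x,\Delta w)$ shows that $F$ then satisfies \eqref{eq:lower} on $\cC$. Local slope bounds are essential here. If a layered ReLU network is described by $[\alpha_i,\beta_i]=[0,1]$ throughout, then $\omega=0$ violates \eqref{eq:lmi}.

\subsection{Certifiable Maps}

\begin{definition}[Certifiable Map]
A network is \emph{$\mu$-certified on $\cC$} if \eqref{eq:lmi} is feasible for some valid slope bounds. A map $f\colon\cC\to\R^m$ is \emph{$\mu$-certifiable on $\cC$} if it is a uniform limit on $\cC$ of $\mu$-certified networks.
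\end{definition}

The approximating networks may have any size and any activation functions, and may use the exact pre-activation ranges. Every $\mu$-certifiable map satisfies \eqref{eq:lower} on $\cC$. We would like to know whether every map that satisfies \eqref{eq:lower} on $\R^n$ is $\mu$-certifiable, or at least $c\mu$-certifiable for some $c>0$ depending only on the dimension.

\section{Geometric Representation of Certificates}

We describe certificates by the following kind of motion.

\begin{definition}[Continuous Expansion]\label{def:exp}
A \emph{$\mu$-expansion} of $\cX\subseteq\R^n$ in $\R^{m,k}$ is a family of maps $p_t=(y_t,u_t)\colon\cX\to\R^{m,k}$, $t\in[0,1]$, with the following properties.
\begin{enumerate}
\item[(E1)] The map $p_0$ has the form $x\mapsto Px+c$, where $q(P\xi)=\mu^2\|\xi\|^2$ for all $\xi\in\R^n$. Also, $u_1=0$.
\item[(E2)] For all $x,x'\in\cX$, the squared distance $\gamma_t(x,x')=q(\Delta p_t)$ is nondecreasing in $t$.
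\item[(E3)] There is a $K$ such that $\|\Delta p_t-\Delta p_s\|\le K|t-s|\,\|\Delta x\|$ for all $s,t,x,x'$.
\end{enumerate}
Its \emph{endpoint} is the map $y_1\colon\cX\to\R^m$.
\end{definition}

For $k=0$, this is an ordinary expansive motion starting from a similarity.

\subsection{From Certificates to Expansions}

\begin{lemma}\label{lem:nec}
A network that is $\mu$-certified on $\cC$ agrees on $\cC$ with the endpoint of a $\mu$-expansion of all of $\R^n$ in $\R^{m,k}$, for some $k$.
\end{lemma}

The motion switches the neurons on one at a time, and the negative coordinates record the slack in the LMI. Thus hidden neurons supply negative directions only. The number of positive directions is the number of outputs, however wide the network is.

\subsection{From Expansions to Certificates}

\begin{lemma}\label{lem:suf}
The endpoint of a $\mu$-expansion of $\cC$ is $\mu$-certifiable on $\cC$. The approximating networks can be taken to be layered ReLU networks, with slope bounds obtained by interval propagation.
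\end{lemma}

The two lemmas immediately give a description of the certifiable maps that makes no reference to networks.

\begin{theorem}\label{thm:char}
A map $f\colon\cC\to\R^m$ is $\mu$-certifiable on $\cC$ if and only if it is a uniform limit of endpoints of $\mu$-expansions of $\cC$ in the spaces $\R^{m,k}$, $k\ge0$.
\end{theorem}

\section{Certifying Invertibility in the Plane and in Space}

From now on $m=n$. If $n=1$, a Lipschitz map satisfying \eqref{eq:lower} on $\R$ is monotone, and linear interpolation from $\pm\mu x$ to $f$ is a $\mu$-expansion. So the question begins at $n=2$.

\subsection{The Plane}

Linear interpolation fails for planar maps that twist. We move the pulled-back metric $Df^\top Df$ instead, letting each point advance at its own rate. In two dimensions flatness is one scalar equation, and we can solve it for this rate.

\begin{lemma}\label{lem:flat}
Let $\g_0\prec\g_1$ be smooth flat Riemannian metrics on a closed disc $\Omega\subset\R^2$. There is a $C^1$ path $t\mapsto\tau_t\in C^2(\Omega)$ of smooth functions, with $\tau_0\equiv0$, $\tau_1\equiv1$ and $\partial_t\tau_t\ge0$, such that every metric $\g_0+\tau_t(\g_1-\g_0)$ is flat.
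\end{lemma}

To cover ReLU networks, we also need to smooth a map without losing any of the constant.

\begin{lemma}\label{lem:smooth}
A piecewise affine map $f\colon\R^2\to\R^2$ with $\|\Delta f\|\ge\|\Delta x\|$ is a uniform limit of smooth maps with the same property.
\end{lemma}

\begin{theorem}\label{thm:plane}
Let $f\colon\R^2\to\R^2$ be $C^1$ or piecewise affine, and suppose that \eqref{eq:lower} holds on $\R^2$. Then, on every compact set $\cC$, the map $f$ is a uniform limit of endpoints of $\mu$-expansions in $\R^{2,0}$. In particular, it is $\mu$-certifiable on $\cC$.
\end{theorem}

Some global hypothesis is needed, since by Lemma~\ref{lem:nec} a certified network always extends from $\cC$ to a map satisfying \eqref{eq:lower} everywhere.

\subsection{Dimension Three and Higher}

The next lemma shows that a sufficiently rich family of short links cannot be pulled apart by an expansion, even though the links need not share any endpoints.

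\begin{lemma}\label{lem:cage}
Fix $n\ge2$. For every $\Lambda\ge1$ there are $M\ge1$ and $\epsilon\in(0,1)$, with $M$ and $1/\epsilon$ bounded by polynomials in $\Lambda$, such that the following holds. Let $\cG=\epsilon\Z^n\cap[-4,4]^n$, and let $F$ be the endpoint of a $1$-expansion of $\R^n$ in some $\R^{n,k}$. Suppose that for all distinct $g,g'\in\cG$ there are points
\begin{equation}\label{eq:links}
a\in B(g,\epsilon/4),\quad a'\in B(g',\epsilon/4)\qquad\text{with}\qquad\|F(a)-F(a')\|\le\Lambda\|g-g'\|.
\end{equation}
Then $F(B(0,2))$ has diameter at most $2M$.
\end{lemma}

The proof finds a cage that holds itself together. While the cage is intact, it confines the center. Links to the center then confine the rest of the grid. A volume count shows that many small balls around grid points have small images, and these balls serve as the joints of a tighter cage.

When $n\ge3$, all the links can be realized by disjoint segments. A homeomorphism can shrink each segment and then dilate the whole space. This keeps the links short and moves them far apart, which Lemma~\ref{lem:cage} forbids for certified networks.

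\begin{theorem}\label{thm:space}
For every $n\ge3$ there is a constant $c_n$ with the following property. For every $\mu\in(0,1)$, with $K=(2/\mu)^{c_n}$, there is a ReLU network $f\colon\R^n\to\R^n$ with three hidden layers and at most $K$ neurons such that
\[
\|\Delta x\|\le\|\Delta f\|\le K\|\Delta x\|\qquad\text{on }\R^n,
\]
while every network $F$ that is $\mu$-certified on $\cC=[-5,5]^n$ satisfies $\sup_{\cC}\|F-f\|>1/K$. In particular, $f$ is not $\mu$-certifiable on $\cC$.
\end{theorem}

So the worst-case loss, over maps of condition number at most $K$, is at least $\frac12K^{1/c_n}$. The cause is not topological: the map $f$ in the proof is joined to a dilation by a straight line of homeomorphisms.

Both theorems also apply to compositions of orthogonal maps and Lipschitz strongly monotone layers, with $\mu$ equal to the product of the monotonicity constants, as in \cite{bilipnet}. If $H$ is $\nu$-strongly monotone, distances increase along $(1-t)\nu\,\mathrm{id}+tH$. Hence such a composition is the endpoint of a $\mu$-expansion of $\R^n$, which is all that the proof of Theorem~\ref{thm:space} uses. In the plane, the networks built for Theorem~\ref{thm:plane} are themselves compositions of this kind.

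\section{Conclusion}

We identified LMI certificates of invertibility with continuous expansions in a space with an indefinite metric. In the plane, the conservatism of the LMI can be removed by changing the network. In higher dimensions it is a property of the map, and it is unbounded. Theorem~\ref{thm:plane} gives no bound on network size, and we have not optimized the exponent in Theorem~\ref{thm:space}. It remains open whether negative directions ever enlarge the class in Theorem~\ref{thm:char}, and whether multipliers that couple several neurons can avoid the obstruction.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:nec}}

Outside its interval, continue each $\varphi_i$ continuously with slope $\alpha_i$. This does not change $F$ on $\cC$, and the slope bounds now hold everywhere. For $x,x'\in\R^n$ put $\sigma_i=s_i(\Delta x,\Delta w)$. Then $\sigma_i\ge0$, with equality if $\alpha_i=\beta_i$, so $\lambda_i\sigma_i\ge0$ for all $i$. By \eqref{eq:lmi}, there is a linear map $U$ with
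\begin{equation}\label{eq:slack}
\|W(\xi,\omega)\|^2-\|U(\xi,\omega)\|^2=\mu^2\|\xi\|^2+\sum_i\lambda_is_i(\xi,\omega).
\end{equation}
For $1\le j\le N$ and $\theta\in[0,\pi/2]$, define a function $\tilde w$ of $x$ recursively by
\[
\tilde w_i=w_i\quad(i<j),\qquad
\tilde w_j=\alpha_jz_j+\sin^2\!\theta\;e_j,\qquad
\tilde w_i=\alpha_i\big(A_i(x,\tilde w)+b_i\big)\quad(i>j),
\]
where $e_j=w_j-\alpha_jz_j$. Then $s_i(\Delta x,\Delta\tilde w)$ equals $\sigma_i$ for $i<j$ and $0$ for $i>j$, and
\[
s_j(\Delta x,\Delta\tilde w)=\sin^2\!\theta\;\sigma_j+2\sin^2\!\theta\cos^2\!\theta\,(\Delta e_j)^2 .
\]
Set
\[
y=W(x,\tilde w)+b,\qquad u=\big(U(x,\tilde w),\ \sqrt{2|\lambda_j|}\,\sin\theta\cos\theta\;e_j\big).
\]
If $\lambda_j<0$, then $\alpha_j=\beta_j$ and $\Delta e_j=0$. So in all cases \eqref{eq:slack} gives
\[
\|\Delta y\|^2-\|\Delta u\|^2=\mu^2\|\Delta x\|^2+\sum_{i<j}\lambda_i\sigma_i+\sin^2\!\theta\;\lambda_j\sigma_j ,
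\]
which is nondecreasing in $\theta$.

The end of stage $j$ is the start of stage $j+1$. At the start of stage $1$, the map $(y,u)$ is affine and the right-hand side is $\mu^2\|\Delta x\|^2$. At the end of stage $N$ we have $y=F$. We add a last stage in which $u$ is scaled linearly to zero, and this does not decrease any squared distance. Concatenating the stages gives (E1) and (E2). In each stage, $(y,u)$ is a linear combination of the fixed Lipschitz functions $1,x,w(x)$, with coefficients that are smooth in the parameter. This gives (E3). \qed

\subsection{Proof of Lemma~\ref{lem:suf}}

We use \cite[Theorem~1]{goujon}: a $1$-Lipschitz map between Euclidean spaces is, on every compact set, a uniform limit of layered ReLU networks whose weight matrices have spectral norm at most $1$. We also use the identity
\begin{equation}\label{eq:step}
q(\xi+v)-q(\xi)=\|\xi\|^2-\|v-J\xi\|^2+2\|v_y\|^2,\qquad\xi,v\in\R^{m,k},
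\end{equation}
where $v_y$ is the $\R^m$ component of $v$.

\smallskip
\emph{Approximation.} Fix $\eta>0$ and an integer $T$. Put $p^j=e^{\eta j/T}p_{j/T}$ and $v^j=p^{j+1}-p^j$. By (E1)--(E3), there is a $K'$ independent of $T$ such that
\[
\|\Delta v^j\|\le\frac{K'}T\|\Delta x\|,\qquad q(\Delta p^{j+1})-q(\Delta p^j)\ge\frac{2\eta\mu^2}T\|\Delta x\|^2 .
\]
For $T\ge K'^2/(\eta\mu^2)$, identity \eqref{eq:step} gives $\|\Delta v^j-J\Delta p^j\|\le\|\Delta p^j\|$. Hence $p^j(x)\mapsto v^j(x)-Jp^j(x)$ is a well-defined $1$-Lipschitz map on $p^j(\cC)$. Extend it by Kirszbraun's theorem, approximate it on $p^j(\cC)$ by a network $N_j$ as above, and put
\[
H_j(p)=p+Jp+N_j(p).
\]
Each $H_j$ is $3$-Lipschitz, and $H_j\circ p^j$ is as close to $p^{j+1}$ as we like. So the $\R^m$ component $F$ of $H_{T-1}\circ\dots\circ H_0\circ p_0$ is as close to $e^\eta y_1$ on $\cC$ as we like. Finally, $\eta$ is arbitrary.

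\smallskip
\emph{The certificate.} With slope bounds $[0,1]$ we have $s_i=2\omega_i(\zeta_i-\omega_i)\le\zeta_i^2-\omega_i^2$. Let $\xi^j$ and $\nu^j$ be the linear functions of $(\xi,\omega)$ that represent the input and output of $N_j$. Summing over the layers of $N_j$, and using the bound on the weights and then \eqref{eq:step}, we get
\[
\sum_{i\in N_j}s_i\le\|\xi^j\|^2-\|\nu^j\|^2\le q(\xi^j+J\xi^j+\nu^j)-q(\xi^j)=q(\xi^{j+1})-q(\xi^j).
\]
Since $q(\xi^0)=\mu^2\|\xi\|^2$ and $q(\xi^T)\le\|W(\xi,\omega)\|^2$, summing over $j$ proves \eqref{eq:lmi} with all $\lambda_i=1$.

\smallskip
\emph{Layered form.} Carry each skipped signal $r$ through a layer as $\max(r+c,0)-c$. Choose the constants $c$, layer by layer, so large that interval propagation from a box containing $\cC$ finds these neurons active. Let $S$ be the set of all neurons that it finds always active or always inactive, so that $\alpha_i=\beta_i\in\{0,1\}$ for $i\in S$. Let
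\[
\mathcal L=\{(\xi,\omega):\omega_i=\alpha_i\zeta_i\text{ for all }i\in S\}.
\]
On $\mathcal L$, the terms $2\omega_i(\zeta_i-\omega_i)$ with $i\in S$ vanish. So \eqref{eq:lmi} holds on $\mathcal L$ with $\lambda_i=1$ for $i\notin S$.

Because $\zeta_i$ depends only on earlier variables and $s_i\le\zeta_i^2-\omega_i^2$, we can choose $\kappa_i>0$ successively so that $-\|\xi\|^2+\sum_{i\notin S}\kappa_is_i$ is negative definite on $\mathcal L$. For $0<\mu'<\mu$, the inequality \eqref{eq:lmi} at level $\mu'$ is then strict on $\mathcal L\setminus\{0\}$ with $\lambda_i=1+(\mu^2-\mu'^2)\kappa_i$. For $i\in S$ we have $s_i=-2(\omega_i-\alpha_i\zeta_i)^2$. By Finsler's lemma, large multipliers for these neurons make the inequality hold everywhere. Multiplying the output by $\mu/\mu'$ gives a $\mu$-certified network, and we let $\mu'\to\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}

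Put $h=\g_1-\g_0\succ0$ and $\g[\tau]=\g_0+\tau h$, and let $\mathcal K$ denote Gaussian curvature. The coordinate formula for curvature gives
\begin{equation}\label{eq:pde}
-2\det(\g[\tau])\,\mathcal K(\g[\tau])=h_{22}\,\partial_{11}\tau-2h_{12}\,\partial_{12}\tau+h_{11}\,\partial_{22}\tau+b(x,\tau,\nabla\tau).
\end{equation}
Here $b$ is a polynomial of degree at most two in $\nabla\tau$, whose coefficients are smooth for $x\in\Omega$ and $\tau$ near $[0,1]$. Thus flatness is a semilinear, uniformly elliptic equation, and the constants $0$ and $1$ solve it. We solve
\begin{equation}\label{eq:bvp}
\mathcal K(\g[\tau])=0\ \text{ in }\Omega,\qquad\tau=t\ \text{ on }\partial\Omega
\end{equation}
by continuation in $t$ in the space $C^{2,1/2}(\Omega)$. By elliptic regularity, solutions in this space are smooth up to the boundary.

\smallskip
\emph{Step 1: the linearization.} Let $\tau$ be a solution, and take traces, covariant derivatives and integrals with respect to the flat metric $\g=\g[\tau]$. The tensor $\hat h=(\operatorname{tr}h)\g-h$ has the eigenvalues of $h$ interchanged, so it is positive definite. At a flat metric, the derivative of $2\mathcal K$ in a direction $\dot\g$ is $\divg\divg(\dot\g-(\operatorname{tr}\dot\g)\g)$. Therefore the derivative of $\tau\mapsto-2\mathcal K(\g[\tau])$ and its formal adjoint are
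\[
L\chi=\divg\divg(\chi\hat h),\qquad L^*\psi=\langle\hat h,\nabla^2\psi\rangle .
\]
The operator $L^*$ is elliptic and has no term of order zero. It therefore obeys the maximum principle, and its Dirichlet problem is uniquely solvable \cite[Theorem~6.14]{gt}. If $\psi=0$ on $\partial\Omega$ and $\nu$ is the outward unit normal, two integrations by parts give
\begin{equation}\label{eq:green}
\int_\Omega\chi L^*\psi-\int_\Omega\psi L\chi=\int_{\partial\Omega}\chi\,\hat h(\nu,\nu)\,\partial_\nu\psi .
\end{equation}

Suppose that $L\chi=0$ and $\chi=0$ on $\partial\Omega$. Taking $L^*\psi=\chi$ in \eqref{eq:green} gives $\chi=0$. By the Fredholm alternative \cite[Theorem~6.15]{gt}, the Dirichlet problem for $L$ is uniquely solvable. The implicit function theorem now gives a locally unique $C^1$ branch of solutions of \eqref{eq:bvp} through $\tau$.

The derivative $\chi=\partial_t\tau_t$ of this branch satisfies $L\chi=0$, with $\chi=1$ on $\partial\Omega$. Given a smooth $\vartheta\ge0$, solve $L^*\psi=\vartheta$ with zero boundary values. Then $\psi\le0$, so $\partial_\nu\psi\ge0$, and \eqref{eq:green} gives $\int\chi\vartheta\ge0$. Hence $\partial_t\tau_t\ge0$.

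\smallskip
\emph{Step 2: comparison with the constant $1$.} Let $\tau$ be a solution with $0\le\tau\le1$. Subtracting the equations \eqref{eq:pde} for $\tau$ and for $1$ shows that $w=1-\tau\ge0$ solves a homogeneous linear elliptic equation with bounded coefficients. At a zero of $w$, the strong maximum principle and Hopf's lemma apply whatever the sign of the coefficient of order zero \cite[Section~3.2]{gt}. So either $w\equiv0$, or else $w>0$ in the interior and $\partial_\nu w<0$ at every boundary zero.

\smallskip
\emph{Step 3: continuation.} Follow the branch that starts at $\tau_0\equiv0$. It is nonnegative by Step~1. It stays below $1$ while $t<1$, since a first contact with $1$ would be interior and would contradict Step~2.

We use the following estimate of \cite{amann}. For a Dirichlet problem $a^{ij}(x)\partial_{ij}\tau+b(x,\tau,\nabla\tau)=0$ with smooth data, uniformly elliptic $a^{ij}$ and $|b|\le C(1+\|\nabla\tau\|^2)$, a bound on $\sup|\tau|$ implies a bound in $W^{2,p}$ for each finite $p$. Together with Schauder estimates, this bounds the branch in $C^3(\Omega)$. Suppose that the branch is defined on $[0,t_*)$ with $t_*\le1$. Being monotone and precompact, it converges in $C^{2,1/2}$ to a solution at $t_*$, and Step~1 continues it through $t_*$. So the branch exists and is $C^1$ on $[0,1]$.

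\smallskip
\emph{Step 4: the endpoint.} The function $w=1-\tau_1\ge0$ vanishes on $\partial\Omega$. Suppose that it is not identically zero. Then $\partial_\nu w<0$ on all of $\partial\Omega$. The flat metrics $\g_1$ and $\g_1-wh$ agree at boundary points, so they have the same unit tangent $T$, unit normal and arc length there. Comparing their Christoffel symbols shows that the geodesic curvatures of the boundary differ by
\[
-\tfrac12(\partial_\nu w)\,h(T,T)>0 .
\]
By the Gauss--Bonnet theorem, both geodesic curvatures integrate to $2\pi$. This is a contradiction, so $\tau_1\equiv1$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

The inverse $G=f^{-1}$ is a piecewise affine, $1$-Lipschitz homeomorphism. We may assume that it preserves orientation. It suffices to approximate $G$ uniformly by $1$-Lipschitz diffeomorphisms: since $f$ is Lipschitz, their inverses then converge uniformly to $f$.

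Choose finitely many lines such that $G$ is affine on each cell they cut out, and call their crossing points vertices. Let $G_\epsilon$ be the convolution of $G$ with a standard mollifier of radius $\epsilon$. It is $1$-Lipschitz. Consider a disc whose $\epsilon$-neighborhood meets at most one line. On this disc, $DG_\epsilon$ lies in a segment between two matrices of positive determinant whose difference has rank at most one. The determinant is affine on such a segment, so $G_\epsilon$ is an orientation-preserving embedding of the disc. Thus, for a large constant $\kappa$ and all small $\epsilon$, the map $G_\epsilon$ is a local diffeomorphism at distance at least $\kappa\epsilon/2$ from the vertices.

Place a vertex and its image at the origin. Near it, $G$ agrees with a positively homogeneous homeomorphism $H$, and $G_\epsilon(x)=\kappa\epsilon\,H_{1/\kappa}(x/(\kappa\epsilon))$. As $\kappa\to\infty$, the mollifications $H_{1/\kappa}$ converge uniformly to $H$. They are also injective on all discs of a fixed small radius centered in the annulus $\frac12\le\|x\|\le2$. So, for large $\kappa$, the map $H_{1/\kappa}$ embeds this annulus, preserves orientation, and sends the unit circle to a curve that winds once positively around the origin. By the smooth Schoenflies theorem, its germ along the circle extends to a smooth embedding of the unit disc. Fix $\kappa$ and one such extension for each vertex, and insert the rescaled extensions into $G_\epsilon$.

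The resulting map is a local diffeomorphism within $O(\epsilon)$ of $G$. It is therefore proper, and hence a diffeomorphism of the plane. Its derivative has norm at most $1$ outside the discs of radius $\kappa\epsilon$ about the vertices. Inside them the norm is at most some $L\ge1$ independent of $\epsilon$.

Now take a radial diffeomorphism $r\mapsto\vartheta(r)$ with $1/L\le\vartheta'\le1$, with $\vartheta(r)=r/L$ for $r\le L\kappa\epsilon$, and with $\vartheta'(r)=1$ for $r\ge2L\kappa\epsilon$. It is $1$-Lipschitz and moves points by $O(\epsilon)$. For each vertex in turn, compose on the left with this map, centered at the current image of the vertex. The final diffeomorphism is $1$-Lipschitz and within $O(\epsilon)$ of $G$. \qed

\subsection{Proof of Theorem~\ref{thm:plane}}

By scaling and Lemma~\ref{lem:smooth}, we may assume that $\mu=1$ and that $f$ is $C^1$. Then $Df^\top Df\succeq I$. Choose $r$ with $\cC\subset B(0,r)$ and $L>\sup_{B(0,r)}\|Df\|$. Let $\Omega$ be the closed disc of radius $r+2Lr+1$ about the origin. After multiplying $f$ by a constant slightly larger than $1$ and mollifying, we may assume that $f$ is smooth, that $Df^\top Df\succ I$ on $\Omega$, and that $\|Df\|\le L$ on $B(0,r)$.

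Lemma~\ref{lem:flat} gives a nondecreasing path of flat metrics $\g_t$ from $I$ to $Df^\top Df$. Write $Df(0)=O\,\g_1(0)^{1/2}$ with $O$ orthogonal. Since $\Omega$ is simply connected, there is a unique local isometry $y_t\colon(\Omega,\g_t)\to\R^2$ with
\[
y_t(0)=f(0),\qquad Dy_t(0)=O\,\g_t(0)^{1/2}.
\]
Then $y_0$ is a Euclidean isometry and $y_1=f$, which is (E1). Along rays from the origin, $Dy_t$ solves a linear differential equation whose coefficients are Christoffel symbols of $\g_t$. These are $C^1$ in $t$, so $\partial_tDy_t$ is bounded. As $\Omega$ is convex, (E3) follows.

Let $x,x'\in\cC$. Their distance $d_t(x,x')$ in $(\Omega,\g_t)$ is nondecreasing in $t$ and is at most $2Lr$. Since $\g_t\succeq I$, a shortest path between them cannot reach $\partial\Omega$. It is therefore a geodesic, and $y_t$ maps it to a straight segment of the same length. Hence $\|\Delta y_t\|=d_t(x,x')$, which proves (E2). The last assertion follows from Lemma~\ref{lem:suf}. \qed

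\subsection{Proof of Lemma~\ref{lem:cage}}

Let $\delta=1/\lceil2\Lambda\sqrt n\rceil$ and $V=\delta\Z^n\cap\partial[-3,3]^n$. Triangulate $\partial[-3,3]^n$ with vertex set $V$ and simplices of diameter at most $\delta\sqrt n$. Put
\[
D=144n\Lambda^2,\qquad M=\sqrt{|V|D+1},\qquad\eta=\frac{\delta^2}{256MD}.
\]
Let $\epsilon$ be the largest number such that $\delta/\epsilon$ is a positive integer and
\begin{equation}\label{eq:eps}
\epsilon<2\eta\Big(\frac{\delta}{128\sqrt n\,MD}\Big)^n .
\end{equation}
For fixed $n$, both $M$ and $1/\epsilon$ are polynomially bounded in $\Lambda$.

A \emph{cage at time $t$} is a choice of points $g_v\in\cG$, $v\in V$, with $\|g_v-v\|\le\delta/4$ and
\begin{equation}\label{eq:cage}
\gamma_t(g_v,g_w)\le4\Lambda^2\|v-w\|^2\qquad\text{for all }v\ne w .
\end{equation}
The right-hand side is at most $D$. Fix a time $t$ at which a cage exists, and drop the subscript $t$.

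\smallskip
\emph{Step 1: coordinates.} Composing $p$ with a translation, or with a linear map that preserves $q$, does not change $\gamma$. Translate so that $p(g_{v_0})=0$ for some $v_0\in V$. Since $0\le\gamma\le D$ on the cage, polarization gives $|p(g_v)^\top Jp(g_w)|\le D$.

Let $P$ be the matrix whose rows are the vectors $p(g_v)^\top$, followed by the rows of $\iota I_{n+k}$. For small $\iota>0$, the matrix $PJP^\top$ has norm at most $|V|D+1=M^2$. Since $P$ has full column rank, this matrix has exactly $n$ positive and $k$ negative eigenvalues. The spectral theorem gives $PJP^\top=\tilde PJ\tilde P^\top$, where $\|\tilde P\|\le M$ and $\tilde P$ has the same column space as $P$. Thus $\tilde P=PT^\top$ for a matrix $T$ with $T^\top JT=J$. Replacing $p$ by $Tp$, we obtain
\[
\|y(g_v)\|\le M\qquad\text{for all }v\in V.
\]
In the new coordinates we still have
\begin{equation}\label{eq:spacelike}
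\|\Delta y\|^2\ge\|\Delta x\|^2+\|\Delta u\|^2 .
\end{equation}
So $y$ is a homeomorphism of $\R^n$, and $G=y^{-1}$ is $1$-Lipschitz.

\smallskip
\emph{Step 2: the cage confines the center.} Let $x=\sum\theta_vv$ be a point of a simplex of the triangulation, in barycentric coordinates. Put $\bar p=\sum\theta_vp(g_v)$, let $h(x)$ be its $\R^n$ component, and let $x'=G(h(x))$. The $\R^n$ component of $p(x')-\bar p$ vanishes, so $q(p(x')-\bar p)\le0$. Therefore
\begin{align*}
\sum_v\theta_v\|x'-g_v\|^2&\le\sum_v\theta_v\gamma(x',g_v)\\
&=q(p(x')-\bar p)+\frac12\sum_{v,w}\theta_v\theta_w\gamma(g_v,g_w)\le2\Lambda^2n\delta^2\le\frac12 .
\end{align*}
It follows that $\|G(h(x))-x\|\le1/\sqrt2+\delta/4<1$ on $\partial[-3,3]^n$. Extend $h$ continuously to the solid cube, keeping $\|h\|\le M$. By homotopy invariance of the degree, the image of $G\circ h$ contains every $x$ with $\|x\|\le2$. Hence
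\begin{equation}\label{eq:center}
\|y(x)\|\le M\qquad\text{whenever }\|x\|\le2 .
\end{equation}

\smallskip
\emph{Step 3: the center confines the grid.} Let $g\in\cG\setminus\{0\}$. By \eqref{eq:links} and (E2), there are $a_g\in B(g,\epsilon/4)$ and $c\in B(0,\epsilon/4)$ with $\gamma(a_g,c)\le\Lambda^2\|g\|^2\le D$. Put $d=\|y(a_g)-y(c)\|$, and suppose that $d>3M$. Let $e$ be the point for which $y(e)$ lies on the segment from $y(c)$ to $y(a_g)$, at distance $3M$ from $y(c)$. By \eqref{eq:center} we have $\|e\|>2$, so $\|e-c\|\ge1$. Then \eqref{eq:spacelike} gives
\[
\|u(e)-u(c)\|\le\sqrt{9M^2-1}\le3M-\frac1{6M},\qquad\|u(a_g)-u(e)\|\le d-3M .
\]
Thus $\|u(a_g)-u(c)\|\le d-1/(6M)$, and so $D\ge\gamma(a_g,c)\ge d/(6M)$. In all cases $d\le6MD$, and therefore $\|y(a_g)\|\le7MD$.

\smallskip
\emph{Step 4: most joints are tight.} Call $g\in\cG\setminus\{0\}$ \emph{tight} if $y(B(g,\epsilon/4))\subset B(y(a_g),\eta)$. Suppose that $g$ is not tight. The connected set $y(B(g,\epsilon/4))$ then contains a point at each distance $j\epsilon/2\le\eta$ from $y(a_g)$, for $j=0,1,\dots$. There are at least $2\eta/\epsilon$ such points, and the balls of radius $\epsilon/4$ about them are disjoint. These balls lie in $B(0,8MD)$. Since $G$ is $1$-Lipschitz, they also lie in $y(B(g,\epsilon/2))$, and the latter sets are disjoint for different $g$. Comparing volumes and using \eqref{eq:eps}, the number of points that are not tight is at most
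\[
\frac\epsilon{2\eta}\Big(\frac{32MD}\epsilon\Big)^n<\Big(\frac\delta{4\sqrt n\,\epsilon}\Big)^n .
\]
For each $v\in V$, the number of grid points within $\delta/4$ of $v$ is at least the right-hand side. So we can choose a tight point $g'_v$ among them.

\smallskip
\emph{Step 5: a tighter cage.} Let $v\ne w$, and take $a,a'$ from \eqref{eq:links} for the pair $g'_v,g'_w$. Since $\|g'_v-g'_w\|\le\frac32\|v-w\|$, we have $\gamma(a,a')\le\frac94\Lambda^2\|v-w\|^2$. By tightness and \eqref{eq:spacelike}, replacing $(a,a')$ by $(g'_v,g'_w)$ changes each of $\Delta y$ and $\Delta u$ by at most $4\eta$. All these increments have norm at most $16MD$. So $\gamma$ changes by at most $256MD\eta=\delta^2$, and
\[
\gamma(g'_v,g'_w)\le\tfrac94\Lambda^2\|v-w\|^2+\delta^2<4\Lambda^2\|v-w\|^2 .
\]

Now consider the set of times at which a cage exists. It contains $0$, with $g_v=v$. It is closed, because there are finitely many choices of points and $\gamma_t$ is continuous in $t$. It is open in $[0,1]$, because Step~5 gives strict inequalities. So a cage exists at $t=1$. By \eqref{eq:center} at that time, $\|\Delta F\|^2=\gamma_1(x,x')\le4M^2$ for all $x,x'\in B(0,2)$. \qed

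\subsection{Proof of Theorem~\ref{thm:space}}

Let $\Lambda=4\sqrt n/\mu$, and take $M$, $\epsilon$ and $\cG$ from Lemma~\ref{lem:cage}.

\smallskip
\emph{Disjoint segments.} For each unordered pair of distinct points $g,g'\in\cG$, translate the segment $[g,g']$ by an independent vector drawn uniformly from $B(0,\epsilon/4)$. Two translated segments come within distance $\rho$ only if the difference of their translations lies within $\rho$ of a fixed parallelogram. Since $n\ge3$, this parallelogram lies in a hyperplane. So the probability is at most $C_n\rho/\epsilon$, for some $C_n\ge1$. There are fewer than $|\cG|^4$ pairs of segments. Hence, for $\rho=\epsilon/(C_n|\cG|^4)$, we can fix translations that keep all the segments at distance at least $\rho$ from one another.

\smallskip
\emph{The network.} Let $R=\max(M,72\sqrt n/\rho)$. For a translated segment $S$ of length $\ell\le8\sqrt n$, choose orthonormal affine coordinates $(s,w)\in\R\times\R^{n-1}$ in which $S=[0,\ell]\times\{0\}$. Define
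\[
\Psi_S(s,w)=\Big(\max\big\{s,\ \min\{Rs,\ \ell+s/R\}-R\|w\|_1\big\},\ w\Big).
\]
The first coordinate is strictly increasing in $s$, and $\Psi_S$ is a homeomorphism with inverse
\begin{equation}\label{eq:inverse}
\Psi_S^{-1}(s,w)=\Big(\min\big\{s,\ \max\{s/R+\|w\|_1,\ R(s-\ell)+R^2\|w\|_1\}\big\},\ w\Big).
\end{equation}
The map $\Psi_S$ moves only points with $0<s<\ell+2\ell/R$ and $\|w\|_1<\ell/R$. These lie within $3\ell/R\le\rho/3$ of $S$, so the maps $\Psi_S$ have disjoint supports. Let $\Psi$ be their composition. Its Jacobians have norm at most $R\sqrt n+1\le2\sqrt nR$. Therefore
\[
f(x)=2\sqrt nR\,\Psi^{-1}(x)=2\sqrt nR\Big(x+\sum_S\big(\Psi_S^{-1}(x)-x\big)\Big)
\]
satisfies $\|\Delta f\|\ge\|\Delta x\|$. By \eqref{eq:inverse}, $f$ has Lipschitz constant $O(R^3)$ for fixed $n$. It is computed by a ReLU network with $O(n)$ neurons per segment and three hidden layers, one each for the absolute values, the maximum and the minimum.

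Since $\Psi_S^{-1}$ fixes $(0,0)$ and sends $(\ell,0)$ to $(\ell/R,0)$, the endpoints $a,a'$ of the segment that belongs to $g,g'$ satisfy
\begin{equation}\label{eq:short}
\|f(a)-f(a')\|=2\sqrt n\,\|g-g'\| .
\end{equation}
A ball of radius $\frac12$ is connected and does not fit in the $\rho/3$-neighborhood of one segment, so the disjoint supports cannot cover it. Hence $\Psi$ has fixed points $x_\pm\in B(\pm\frac32e_1,\frac12)\subset B(0,2)$, where $e_1$ is the first unit vector. They satisfy
\begin{equation}\label{eq:far}
\|f(x_+)-f(x_-)\|\ge4\sqrt nR .
\end{equation}

\smallskip
\emph{No certified approximation.} Suppose that $F$ is $\mu$-certified on $\cC$ and that $\sup_{\cC}\|F-f\|\le\epsilon$. By Lemma~\ref{lem:nec}, $F/\mu$ agrees on $\cC$ with the endpoint of a $1$-expansion of $\R^n$. By \eqref{eq:short} and $\|g-g'\|\ge\epsilon$,
\[
\frac{\|F(a)-F(a')\|}\mu\le\frac{2\sqrt n+2}\mu\,\|g-g'\|\le\Lambda\|g-g'\| .
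\]
Lemma~\ref{lem:cage} now gives $\|F(x_+)-F(x_-)\|\le2M\mu\le2M$. On the other hand, \eqref{eq:far} gives $\|F(x_+)-F(x_-)\|\ge4\sqrt nR-2\epsilon>2M$. This is a contradiction.

Finally, $1/\epsilon$, $|\cG|$ and $R$ are polynomially bounded in $1/\mu$. So a suitable $c_n$ makes $K=(2/\mu)^{c_n}$ an upper bound for $1/\epsilon$, for the number of neurons, and for the Lipschitz constant of $f$. \qed

\end{document}
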